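\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\begin{document}

\title{A Simple Regret Analysis of Bandit Based Client Scheduling for Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A round of federated learning (FL) lasts as long as its slowest participant, so the server has to learn which clients are fast. Xia \emph{et al.} showed that client scheduling by upper confidence bounds (CS-UCB), with $N$ of $K$ clients selected per round, has regret $\mathcal{O}(N^3K\ln T)$ over $T$ rounds. This paper gives a simpler proof of their theorem, for the same algorithm and with all of its constants. Existing analyses estimate the probability that a slow client looks fast, and we show that this step can be dropped. The selection rule itself caps the reward deficit that a slow client can accumulate, and the expected deficit is proportional to the expected number of selections. The argument also gives a stronger result: a slow client with gap $\Delta$ costs at most $(N+1)\ln T/\Delta+5$, and the coefficient $N+1$ cannot be reduced for this algorithm.
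\end{abstract}
\begin{IEEEkeywords}
Federated learning, client scheduling, multi-armed bandit, upper confidence bound (UCB), Wald's identity
\end{IEEEkeywords}

\section{Introduction}
In wireless federated learning (FL), an access point (AP) trains a model with many clients but has channels for only a few of them at a time. The latency of a client depends on its link and its processor, and is observed only when the client is scheduled. Xia \emph{et al.} \cite{xia} treated this as a multi-armed bandit problem and proposed the CS-UCB algorithm, which schedules the clients with the largest upper confidence bounds (UCBs). Its logarithmic regret bound \cite[Theorem 1]{xia} is the subject of this paper.

Existing proofs of such bounds fall into three groups. The first follows the original analysis of UCB1 \cite{auer}. The proof in \cite{xia}, adapted from Gai \emph{et al.} \cite{gai}, charges each suboptimal round to an auxiliary counter, splits it into three events, and takes a union bound over $2N$ sample sizes at once. The second group works on an event where the confidence intervals are valid \cite{chen,kveton15,slivkins,krishnamurthy}. Together with the pairwise comparison of arms used for matroid bandits \cite{kveton14}, this gives the simplest earlier route that we know. It has three parts: show that good arms are rarely underestimated, show that bad arms are rarely overestimated, and count the plays of a bad arm until its confidence radius falls below a fraction of its gap. The third group obtains sharp leading constants by summing the overestimation probabilities more carefully, as in \cite[Chapter 8]{lattimore} and, for Gaussian rewards, \cite{ren}.

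In this work, we keep only the first of these three parts. We track the total amount by which the rewards of a slow client fall short of a fixed level. A large deficit makes the client's index too small to be selected, so the deficit stays bounded along each sample path, apart from the rare rounds in which a fast client is underestimated. One expectation then finishes the proof.

The individual tools are classical. Inspecting the last play of an arm is standard \cite[Chapter 1]{slivkins}, and the expectation step is Wald's identity \cite{wald}. Replacing a square-root boundary by a tangent line before applying that identity is a device from sequential analysis. The closest use we know is by Ren and Zhang \cite[Section 4]{ren}, who apply it to a Brownian exit time within an estimate for the optimal arm, while their count of suboptimal plays relies on the Gaussian law of the sample means. We apply it directly to the rewards that the algorithm collects from a suboptimal arm.

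This paper makes two contributions.
\begin{itemize}
\item We prove \cite[Theorem 1]{xia} with no concentration estimate for slow clients, no sample-size threshold, and no auxiliary counters. The only tail estimate is a one-sided Hoeffding bound for the optimal clients.
\item At no extra cost, the coefficient of $\ln T$ improves from $4N^2(N+1)K\Delta_{\max}/\Delta_{\min}^2$ to at most $(N+1)(K-N)/\Delta_{\min}$.
\end{itemize}

Section \ref{sec:model} sets up the model, Section \ref{sec:ideal} presents the algorithm and the theorem, and Section \ref{sec:concl} concludes. The whole proof is in Appendix \ref{app:proof}. Appendix \ref{app:scope}, which the proof does not use, explains why the other regret bound in \cite{xia} is not treated: it is false as stated.

\section{System Model and Problem Formulation}\label{sec:model}
Let $\calK$ be a set of $K$ clients and let $1\le N<K$. In round $t$, the AP selects a set $\calS(t)\subset\calK$ of $N$ clients. We write $b_k(t)=1$ if $k\in\calS(t)$ and $b_k(t)=0$ otherwise. Throughout, $\calS$ ranges over the $N$-element subsets of $\calK$.

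\subsection{Training Latency}
Client $k$ has latency $\tau_k(t)\le\tau_{\max}$ and reward $r_k(t)=1-\tau_k(t)/\tau_{\max}\in[0,1]$, which the AP observes if $b_k(t)=1$. The reward vectors are independent and identically distributed (i.i.d.) over rounds, with unknown means $\mu_k$. The AP decides from the past, so the reward vector of round $t$ is independent of the history up to and including the choice of $\calS(t)$. Within a round, different clients may be dependent.

\subsection{Problem Formulation}
As in \cite{xia}, a set has value $\mu(\calS)=\min_{k\in\calS}\mu_k$. Fix a maximizer $\calS^\ast$ and put $\mu^\ast=\mu(\calS^\ast)$. The regret is
\begin{equation}\label{eq:regret}
\Sigma=\sum_{t=1}^T\Ex\big[\mu^\ast-\mu(\calS(t))\big].
\end{equation}
This is the quantity bounded in \cite[Appendix A]{xia}.\footnote{In \cite{xia}, $\mu(\calS)$ is taken to be the expected reward of $\calS$. The theorem needs this convention, because the mean of a minimum can be smaller than the minimum of the means. For example, let $K=3$, $N=2$, $r_3=0$, and let $r_1,r_2$ be independent and uniform on $\{0,1/2\}$. Then $\mu^\ast=1/4$, but $\Ex[\min_{k\in\calS}r_k]\le1/8$ for every $\calS$.}

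We call client $k$ \emph{slow} if its gap $\Delta_k=\mu^\ast-\mu_k$ is positive. We assume that a slow client exists, since otherwise $\Sigma=0$. With $\Delta_{\calS}=\sum_{k\in\calS^\ast}\mu_k-\sum_{k\in\calS}\mu_k$, define
\[
\Delta_{\max}=\max_{\calS}\Delta_{\calS},\qquad
\Delta_{\min}=\min\{\Delta_{\calS}:\ \Delta_{\calS}>0,\ \mu(\calS)<\mu^\ast\}.
\]
The minimum printed in \cite{xia} formally includes $\calS^\ast$, and must be restricted to positive gaps for the bound to be finite. Including further positive gaps would only weaken the bound proved below.

\section{Scheduling in Ideal Scenario}\label{sec:ideal}
The ideal scenario of \cite{xia} is the one just described, with all clients always available and no fairness constraint. We recall the algorithm and then bound its regret.

\subsection{CS-UCB Algorithm}
Let $z_k(t)=\sum_{u\le t}b_k(u)$, and let $y_k(t)$ be the average of the $z_k(t)$ rewards observed from client $k$ by the end of round $t$. During the first $\kappa=\lceil K/N\rceil$ rounds, CS-UCB selects each client once or twice. In each round $t>\kappa$, it selects $N$ clients with the largest indices
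\begin{equation}\label{eq:index}
U_k(t)=y_k(t-1)+\sqrt{\frac{(N+1)\ln t}{z_k(t-1)}},
\end{equation}
breaking ties arbitrarily.

\subsection{Upper Bound on Regret}
\begin{theorem}\label{thm:main}
Under CS-UCB, for every $T\ge1$ and every slow client $k$,
\begin{equation}\label{eq:client}
\Delta_k\,\Ex[z_k(T)]\le\frac{(N+1)\ln T}{\Delta_k}+5.
\end{equation}
The regret is at most the sum of these bounds over the slow clients. In particular,
\begin{equation}\label{eq:xia}
\Sigma<\Delta_{\max}\left[\frac KN+1+\frac{4N^2(N+1)K\ln T}{\Delta_{\min}^2}+K+\frac{\pi^2}{3}NK\right].
\end{equation}
\end{theorem}
\begin{IEEEproof}
The complete argument is given in Appendix \ref{app:proof}.
\end{IEEEproof}

Inequality \eqref{eq:xia} is \cite[Theorem 1]{xia}. For $N=1$ the algorithm is UCB1, and \eqref{eq:client} has leading term $2\ln T/\Delta_k$ in place of the $8\ln T/\Delta_k$ of \cite{auer}.

The proof of \eqref{eq:client} uses nothing about the reward distribution of a slow client except that it is nonnegative with mean $\mu_k$. It remains valid even if that distribution is unbounded with infinite variance, where no Hoeffding-type bound holds. Thus the concentration estimate for slow clients is not hidden elsewhere in the argument.

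The coefficient $N+1$ is exact. Take deterministic rewards, with $N$ clients of reward $\mu^\ast$ and one slow client $k$. By \eqref{eq:client}, $k$ is left out in some round $t=T-\mathcal{O}(\ln T)$, and by then every other client has been selected $T-\mathcal{O}(\ln T)$ times. Hence $U_k(t)\le\mu^\ast+o(1)$ as $T\to\infty$, and \eqref{eq:index} gives $\Sigma=\Delta_kz_k(T)\ge(1-o(1))(N+1)\ln T/\Delta_k$.

\section{Conclusions}\label{sec:concl}
We proved the logarithmic regret bound of CS-UCB by bounding the realized reward deficit of each slow client and taking its expectation. This removes the need to show that slow clients are estimated accurately. It also lowers the dependence on the number of channels from cubic to linear and gives the exact leading coefficient for the algorithm.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
We use one standard fact. Since each selection is made before the reward is drawn, the successive observations of a fixed client $j$ are i.i.d.\ with the law of $r_j(1)$ \cite{doob}. (To make this sequence infinite, let $j$ be observed in every round after $T$.) By Hoeffding's inequality \cite{hoeffding}, for $x>0$ the average of the first $s$ of them is below $\mu_j-x$ with probability at most $e^{-2sx^2}$.

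Put $a=N+1$. Call a round $t\in(\kappa,T]$ \emph{regular} if $U_j(t)\ge\mu^\ast$ for all $j\in\calS^\ast$, and let $F$ be the number of the other rounds in $(\kappa,T]$. In such a round, for some $j\in\calS^\ast$ and $1\le s<t$, the first $s$ observations of $j$ average less than $\mu_j-\sqrt{a\ln t/s}$. Therefore
\begin{equation}\label{eq:F}
\Ex[F]\le\sum_{t\ge2}Nt\cdot t^{-2(N+1)}\le\sum_{t\ge2}t^{-3}\le\frac12.
\end{equation}

Fix a slow client $k$, put $\theta=\mu^\ast-\Delta_k/2$, and define its deficit
\[
W(t)=\sum_{u\le t}b_k(u)\big(\theta-r_k(u)\big)=z_k(t)\big(\theta-y_k(t)\big).
\]
Each selection of $k$ adds at most $1$ to $W$. Let $t$ be the last regular round in which $k$ is selected. As $k\notin\calS^\ast$, some $j\in\calS^\ast$ is left out, so $U_k(t)\ge U_j(t)\ge\mu^\ast$. Multiplying by $z=z_k(t-1)$ and using $\sqrt{pq}\le(p+q)/2$ gives
\[
W(t-1)\le\sqrt{az\ln T}-\frac{\Delta_kz}{2}\le\frac{a\ln T}{2\Delta_k}.
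\]
In rounds $t,\ldots,T$, client $k$ is selected at most $1+F$ times. If no such $t$ exists, it is selected at most $2+F$ times altogether. In both cases,
\begin{equation}\label{eq:cap}
W(T)\le\frac{a\ln T}{2\Delta_k}+2+F.
\end{equation}
Since $b_k(u)$ is independent of $r_k(u)$, we have $\Ex[W(T)]=(\theta-\mu_k)\Ex[z_k(T)]=\frac{\Delta_k}{2}\Ex[z_k(T)]$. Taking expectations in \eqref{eq:cap} and using \eqref{eq:F} proves \eqref{eq:client}.

It remains to read off \eqref{eq:xia}. The loss $\mu^\ast-\mu(\calS(t))$ is either zero or the gap of a selected slow client, so $\Sigma\le\sum_{k\text{ slow}}\Delta_k\Ex[z_k(T)]$. Replacing the worst member of $\calS^\ast$ by a slow client $k$ gives a set with $\Delta_{\calS}=\Delta_k$ and $\mu(\calS)<\mu^\ast$, so $\Delta_{\min}\le\Delta_k\le\Delta_{\max}$. For $T\le2$, this gives $\Sigma\le2\Delta_{\max}$. For $T\ge3$, we have $5\le3a\ln T/\Delta_k$, and hence
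\[
\Sigma\le\frac{4aK\ln T}{\Delta_{\min}}\le\Delta_{\max}\frac{4(N+1)K\ln T}{\Delta_{\min}^2}.
\]
Both bounds are strictly smaller than the right side of \eqref{eq:xia}.\hfill$\blacksquare$

\section{A Counterexample in Non-ideal Scenario}\label{app:scope}
When clients may be unavailable and client $k$ must take part in a fraction $c_k$ of the rounds, \cite{xia} uses a second algorithm, CS-UCB-Q. It selects the $N$ available clients with the largest weights $(1-\beta)\hat y_k(t)+\beta D_k(t)$, where
\[
\hat y_k(t)=\min\Big\{1,\ y_k(t-1)+\sqrt{2\ln t/z_k(t-1)}\Big\},\qquad
D_k(t+1)=[D_k(t)+c_k-b_k(t)]^+,
\]
with $D_k(1)=0$ and $\hat y_k=1$ for unobserved clients. Theorem 4 of \cite{xia} bounds its regret against the best stationary fair policy by $\beta\Omega T/2+\mathcal{O}(\sqrt{T\ln T})$, where $\Omega\le K$. This fails even for deterministic rewards.

Take $K=4$, $N=2$ and $\beta=1/20$, so that the claimed bound is at most $T/10+o(T)$. Clients 1 and 2 are always available, have reward $1$ and $c_k=0$, and win all ties. Clients 3 and 4 have reward $0$ and $c_k=1/4$, and are available independently with probability $1/2$ in each round. Selecting $\{3,4\}$ when both are available, and $\{1,2\}$ otherwise, is fair and earns $3/4$ per round on average.

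Under CS-UCB-Q, clients 1 and 2 always have weight $1-\beta$. Each of clients 3 and 4 is therefore selected exactly when it is available and its weight exceeds $1-\beta$, which depends only on its own history. Thus $b_3(t)$ and $b_4(t)$ are independent with a common mean $p_t\le1/2$, and round $t$ earns $(1-p_t)^2\le1-3p_t/2$ in expectation.

When $D_3(t)>1/\beta$, client 3 is selected whenever it is available. Hence $\Ex[D_3(t)^2]$ grows by at most a constant per round, and $\sum_{t\le T}p_t\ge T/4-\Ex[D_3(T+1)]\ge T/4-\mathcal{O}(\sqrt T)$. The regret is then at least $T/8-\mathcal{O}(\sqrt T)$, which exceeds the claimed bound for large $T$. If rewards must be strictly below $1$, fix such a $T$ and replace $1$ by $1-\epsilon$. For small $\epsilon$, the selections are unchanged and the regret is multiplied by $1-\epsilon$.

\end{document}
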